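\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm,algpseudocode,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\bC}{\bm C}
\newcommand{\hC}{\hat{\bm C}}
\newcommand{\Cml}{\bm C_{\mathrm{ML}}}
\newcommand{\bS}{\bm S}
\newcommand{\bV}{\bm V}
\newcommand{\bN}{\bm N}
\newcommand{\bI}{\bm I}
\newcommand{\bJ}{\bm J}
\newcommand{\bG}{\bm\Gamma}
\newcommand{\bL}{\bm\Lambda}
\newcommand{\bv}{\bm v}
\newcommand{\bg}{\bm g}
\newcommand{\bth}{\bm\theta}
\newcommand{\Hr}{\mathrm H}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dn}[1]{\|#1\|_{\bC}^{*}}

\title{A Sharp Overparameterization Threshold for Gradient Descent on Toeplitz Covariances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A $P\times P$ Toeplitz covariance can be estimated by gradient descent on the amplitudes and frequencies of $K$ atoms. Busbib and Wiesel showed that the population landscape of this problem is benign for every $K\geq P$, and found in experiments that a larger $K$ is much faster. We prove that overparameterization gives a speedup and determine where it begins. For $r$ sources in noise, the threshold is exactly $K=2P-1-r$. Below it, the number of iterations per digit of accuracy grows at least linearly with the signal-to-noise ratio (SNR), for almost all initializations and constant step sizes. From the threshold on, there are solutions whose local rate does not deteriorate with the SNR. More generally, every positive definite Toeplitz matrix, however ill-conditioned, has a decomposition with $2P-1$ atoms at which the likelihood has condition number $\mathcal O(P^2)$. With fewer than about $3P/2$ atoms no such bound holds, even if each atom has its own preconditioner. Finally, we prove a global rate for sources in noise. With polynomially many atoms initialized on a uniform grid and a decreasing diagonal load, gradient descent computes the maximum likelihood estimate to accuracy $\epsilon$ in a number of iterations that is logarithmic in $\mathrm{SNR}/\epsilon$.
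\end{abstract}

\section{Introduction}

Stationary signals and uniform linear arrays have Toeplitz covariance matrices, and their maximum likelihood estimation has been studied for more than four decades \cite{burg}. In radar and array processing these matrices are often ill-conditioned, because a few strong sources lie far above the noise. A useful estimate must be accurate at both scales.

The likelihood is not concave. It is usually maximized by specialized algorithms, such as majorization-minimization \cite{atom} or Newton's method \cite{cederberg}, and local ascent from a suitable starting point is known to succeed with enough samples \cite{zur}. Busbib and Wiesel \cite{bw} proposed a simpler approach. They write the covariance as a Carath\'eodory decomposition
\begin{equation}
\hC=\sum_{k=1}^K a_k\bV(\omega_k),\qquad \bV(\omega)=\bv(\omega)\bv(\omega)^{\Hr},
\label{eq:model}
\end{equation}
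where $\bv(\omega)=[1,e^{i\omega},\ldots,e^{i(P-1)\omega}]^\top$, and run gradient descent (GD) on the amplitudes $a_k$ and frequencies $\omega_k$. They prove that this parameterization creates no stationary points, and that GD converges when the sample covariance is near the true one. These theorems give no rate and do not distinguish between values of $K\geq P$. In their experiments, however, $K=2P$ can be ten times faster than $K=P$. They leave the rate and its dependence on $K$ as an open problem.

Existing theory does not settle this problem. Overparameterization can accelerate GD in deep linear networks \cite{arora}, but it slows GD down when learning a single neuron \cite{xudu} or a Gaussian mixture \cite{wang}. General guarantees for overparameterized models assume a well-conditioned Jacobian \cite{oymak}, which is the property in question here. For spike deconvolution, local rates are known when the model has exactly as many atoms as there are sources \cite{dacosta,kalra}. The closest global result is due to Chizat \cite{chizat}, who proves linear convergence of overparameterized particle descent for convex losses whose minimizing measure is unique, sparse and nondegenerate. Later work adds the birth and death of particles \cite{fsp}. Our loss is not convex, it has a continuum of minimizing measures, and its curvature grows without bound as the noise decreases.

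The mechanism that we identify is the following. The likelihood is very sensitive to the frequency of a strong source. The frequency step must therefore be tiny, and the atoms that represent the noise can hardly move. Their amplitudes alone must then fit the noise, which takes about twice as many atoms as a minimal decomposition provides. Our results are:

\begin{itemize}
\item \textbf{Conditioning that does not depend on the covariance.}
For $K\geq2P-1$, every positive definite Toeplitz matrix has a decomposition at which the objective has condition number $\mathcal O(P^2)$ (Theorem~\ref{thm:universal}).

\item \textbf{A sharp threshold.}
For $r$ sources in noise, the best condition number stays bounded as the SNR grows if and only if $K\geq2P-1-r$. Below this threshold, GD needs at least order SNR iterations per digit (Theorems~\ref{thm:threshold} and~\ref{thm:slow}). Preconditioning each atom separately does not remove the need for overparameterization (Theorem~\ref{thm:atomwise}).

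\item \textbf{A global rate.}
With polynomial overparameterization and a decreasing diagonal load, GD converges from the uniform grid in a number of iterations that is logarithmic in the SNR (Theorem~\ref{thm:global}). The dependence on the SNR thus improves exponentially.
\end{itemize}

\subsection*{Notation}

Vectors and matrices are bold. We write $\mathcal V$ for the real space of $P\times P$ Hermitian Toeplitz matrices, $\mathcal T$ for its positive definite elements, and $\mathcal P$ for the real trigonometric polynomials of degree at most $P-1$. For $\bC\succ0$, the relative size of a Hermitian matrix $\bG$ is
\[
\|\bG\|_{\bC}=\|\bC^{-1/2}\bG\bC^{-1/2}\|_F .
\]
If $\bC\preceq\alpha\bC'$, then $\|\bG\|_{\bC'}\leq\alpha\|\bG\|_{\bC}$. We use Bernstein's inequality $\|p'\|_\infty\leq P\|p\|_\infty$ for $p\in\mathcal P$ without comment.

\section{Problem Formulation}

\subsection{Likelihood and Carath\'eodory Parameterization}

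Let $\bS$ be the sample covariance of $M$ independent proper complex Gaussian vectors with mean zero and covariance $\bC\in\mathcal T$. We scale the data so that $C_{11}\leq2$. The maximum likelihood estimate $\Cml$ minimizes
\[
\mathrm{NLL}(\hC)=\tr(\bS\hC^{-1})+\log\det\hC
\]
over $\mathcal T$. We assume throughout that
\[
d:=\|\bS-\bC\|_{\bC}\leq1/100 .
\]
Since $\mathbb E[d^2]=P^2/M$, the sample size needed to make $d$ small does not depend on $\bC$. The population setting is $\bS=\bC$.

As in \cite{bw}, the amplitudes in \eqref{eq:model} are $a_k=s(u_k)$, where $s(u)=\log(1+e^u)$. This function satisfies
\begin{equation}
\frac{s}{1+s}\leq s'\leq s,\quad 0\leq s''\leq s,\quad \frac1{s'(u)}=1+e^{-u}.
\label{eq:softplus}
\end{equation}
With $\bth=(\bm u,\bm\omega)$ and $\mathcal L(\bth)=\mathrm{NLL}(\hC(\bth))$, a GD step is
\begin{equation}
\bth\leftarrow\bth-\bL\nabla\mathcal L(\bth),\qquad \bL=\operatorname{diag}(\eta_a\bI_K,\eta_\omega\bI_K).
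\label{eq:gd}
\end{equation}

We rely on three known facts.
\begin{itemize}
\item[(F1)] Every positive semidefinite Toeplitz matrix is a non-negative combination of atoms $\bV(\omega)$. Every matrix in $\mathcal T$ is a positive combination of $P$ distinct atoms \cite[Sec.~II]{bw}.
\item[(F2)] A nonzero trigonometric polynomial of degree at most $m$ has at most $2m$ zeros on the circle, counted with multiplicity. Consequently, the Jacobian $\bJ$ of $\bth\mapsto\hC$ maps onto $\mathcal V$ wherever $\hC\succ0$ \cite[Sec.~III]{bw}.
\item[(F3)] For $d<1/4$, the minimizer $\Cml$ exists, is the only stationary point of the NLL in $\mathcal T$, and satisfies $\|\Cml-\bC\|_{\Cml}\leq d/(1-d)$ \cite[Thm.~2 and App.~C]{bw}.
\end{itemize}

\subsection{The Condition Number of a Decomposition}

The spaces $\mathcal P$ and $\mathcal V$ have dimension $2P-1$ and are dual under the pairing defined by $\ip p{\bV(\omega)}=p(\omega)$. The derivative of the NLL at $\hC$ is the \emph{gradient polynomial}
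\[
p(\omega)=\bv(\omega)^{\Hr}\hC^{-1}(\hC-\bS)\hC^{-1}\bv(\omega),
\]
and $\nabla\mathcal L=\bJ^\top p$ has the entries $s'(u_k)p(\omega_k)$ and $a_kp'(\omega_k)$.

Let $\dn p=\max\{\ip p\bG:\bG\in\mathcal V,\ \|\bG\|_{\bC}\leq1\}$. For $p,q\in\mathcal P$,
\begin{equation}
|p|\leq q\ \text{everywhere}\quad\Longrightarrow\quad\dn p\leq\ip q\bC .
\label{eq:dom}
\end{equation}
Indeed, if $\|\bG\|_{\bC}\leq1$ then $\bC\pm\bG\succeq0$, and (F1) gives $0\leq\ip{q-p}{\bC+\bG}+\ip{q+p}{\bC-\bG}=2\ip q\bC-2\ip p\bG$.

We call $\bth$ a \emph{solution} if $\hC(\bth)=\Cml$. At a solution, $\nabla^2\mathcal L=\bJ^\top\bm W\bJ$, where $\bm W\succ0$ is the Hessian of the NLL on $\mathcal V$. By (F2), $\bL\nabla^2\mathcal L$ has exactly $2P-1$ nonzero eigenvalues. Its kernel is tangent to the set of solutions. Let $\chi(\bth,\bL)$ be the ratio of the largest to the smallest nonzero eigenvalue. With the best scaling of $\bL$, the linearized iteration contracts the covariance error by the factor $(\chi-1)/(\chi+1)$, so one digit of accuracy costs order $\chi$ iterations. The best value that $K$ atoms can offer is
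\[
\chi_K=\inf\{\chi(\bth,\bL):\ \bth\text{ is a solution},\ \eta_a,\eta_\omega>0\}.
\]

The nonzero eigenvalues are those of the quadratic form $\bJ\bL\bJ^\top$ relative to $\bm W^{-1}$. We therefore define, for nonzero $p\in\mathcal P$,
\begin{equation}
R(p)=\frac{\sum_k\bigl[\eta_a s'(u_k)^2p(\omega_k)^2+\eta_\omega a_k^2p'(\omega_k)^2\bigr]}{(\dn p)^2}.
\label{eq:R}
\end{equation}
In the population setting, $\bm W$ is the form $\|\cdot\|_{\bC}^2$ and $\chi=\max R/\min R$. In general this holds up to a factor of $4$, by Lemma~\ref{lem:nll} in Appendix~\ref{app:lemmas}.

\subsection{Sources in Noise}

Our main example is the standard array model
\begin{equation}
\bC=\sum_{j=1}^r b_j\bV(\nu_j)+\sigma^2\bN,\qquad \sum_{j=1}^r b_j=1,
\label{eq:sources}
\end{equation}
with $1\leq r\leq P-1$ distinct sources and a possibly colored noise covariance $\bN\in\mathcal T$. We set $\mathrm{SNR}=\sigma^{-2}$. The other features of the model are summarized by a number $H\geq P$ such that $b_j\geq1/H$, $\bI\preceq\bN\preceq H\bI$, and the $(P-1)\times r$ Vandermonde matrix $[e^{im\nu_j}]_{0\leq m\leq P-2,\,j}$ has smallest singular value at least $1/H$. We assume $\sigma^2\leq1/H$. For one source in white noise, we can take $H=P$.

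For this model, $x\lesssim y$ means $x\leq H^cy$ with an absolute constant $c$. In particular, the hidden factor never depends on $\sigma$ or $K$.

\section{Well-Conditioned Decompositions with $2P-1$ Atoms}

We begin with the upper bound, which does not assume the model \eqref{eq:sources}.

\begin{theorem}
\label{thm:universal}
Let $n=2P-1$. Every $\bC\in\mathcal T$ has a decomposition $\bC=\sum_{k=1}^na_k\bV(\omega_k)$, with distinct frequencies and positive amplitudes, such that for all $p\in\mathcal P$,
\begin{equation}
\frac1n\dn p\leq\Bigl(\sum_{k=1}^na_k^2\,p(\omega_k)^2\Bigr)^{1/2}\leq\dn p .
\label{eq:frame}
\end{equation}
Consequently, in the population setting, $\chi_K\leq18(2P-1)^2$ for every $K\geq2P-1$.
\end{theorem}

\begin{proof}
We choose the decomposition whose weighted atoms span the largest volume. Its optimality conditions give $n$ double zeros of a polynomial of degree at most $n-1$, and the resulting identity yields \eqref{eq:frame}.

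First, $\bC$ has a decomposition with $n$ distinct frequencies and positive amplitudes. To see this, take the $P$ atoms of (F1), and let $\bm A$ be the sum of $P-1$ further distinct atoms. By (F2) and the implicit function theorem, $\bC-\varepsilon\bm A$ has a nearby decomposition with $P$ atoms for small $\varepsilon>0$. Now add $\varepsilon\bm A$ back.

The decompositions of $\bC$ with $n$ non-negative amplitudes form a compact set, since $\sum_ka_k=C_{11}$. On this set we maximize
\begin{equation}
\prod_{k=1}^na_k\ \prod_{j<k}\Bigl|\sin\frac{\omega_k-\omega_j}2\Bigr| .
\label{eq:volume}
\end{equation}
The maximum is positive, so a maximizer has distinct frequencies and positive amplitudes. Its Lagrange polynomials
\[
L_k(\omega)=\prod_{j\neq k}\frac{\sin((\omega-\omega_j)/2)}{\sin((\omega_k-\omega_j)/2)}
\]
form the basis of $\mathcal P$ dual to the atoms $\bV(\omega_k)$. Near the maximizer, the constraint $\bC=\sum_ja_j\bV(\omega_j)$ therefore determines the amplitudes as smooth functions of the frequencies. Differentiating the constraint and pairing with $L_j$ gives
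\[
\partial a_j/\partial\omega_k=-a_kL_j'(\omega_k).
\]
The logarithmic derivative of the second product in \eqref{eq:volume} with respect to $\omega_k$ is $L_k'(\omega_k)$. With $Q=\sum_jL_j/a_j$, the maximizer thus satisfies
\begin{equation}
Q(\omega_k)=\frac1{a_k},\qquad Q'(\omega_k)=\frac{L_k'(\omega_k)}{a_k},\qquad k=1,\ldots,n.
\label{eq:opt}
\end{equation}

The trigonometric polynomial $Q^2-\sum_j(L_j/a_j)^2$ has degree at most $n-1$. By \eqref{eq:opt}, both it and its derivative vanish at each of the $n$ frequencies. By (F2) it is identically zero, so
\begin{equation}
\sum_{k=1}^n\frac{L_k(\omega)^2}{a_k^2}=Q(\omega)^2\qquad\text{for all }\omega .
\label{eq:identity}
\end{equation}
Since $\sum_kL_k=1$, the left side never vanishes. As $Q(\omega_1)>0$, it follows that $Q>0$ everywhere.

Fix $p\in\mathcal P$ and put $g_k=a_kp(\omega_k)$, so that $p=\sum_kg_kL_k/a_k$. The Cauchy--Schwarz inequality and \eqref{eq:identity} give $|p|\leq\|\bg\|Q$. Since $\ip Q\bC=\sum_ka_kQ(\omega_k)=n$, the first inequality in \eqref{eq:frame} follows from \eqref{eq:dom}.

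For the second, let $\bm U$ have the columns $\sqrt{a_k}\,\bC^{-1/2}\bv(\omega_k)$, so that $\bm U\bm U^{\Hr}=\bI$. The matrix $\bG=\sum_kg_ka_k\bV(\omega_k)$ satisfies $\|\bG\|_{\bC}=\|\bm U\operatorname{diag}(\bg)\bm U^{\Hr}\|_F\leq\|\bg\|$. Hence $\|\bg\|^2=\ip p\bG\leq\dn p\|\bg\|$.

Finally, for $K\geq n$, split each atom into $\lfloor K/n\rfloor$ or $\lceil K/n\rceil$ equal copies. Splitting into $m$ copies divides the corresponding term of the sum in \eqref{eq:frame} by $m$, and these divisors differ by a factor of at most $2$. Since $a_k\leq2$, \eqref{eq:softplus} gives $a_k/3\leq s'(u_k)\leq a_k$. Letting $\eta_\omega\to0$ in \eqref{eq:R} yields $\chi_K\leq2\cdot9\,n^2$.
\end{proof}

With finite samples, the same construction applied to $\Cml$ gives $\chi_K=\mathcal O(P^2)$. A decomposition into $2P-1$ atoms is easy to find, so the content of the theorem is that its conditioning is independent of $\bC$.

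Maximizing a determinant is the classical way to select interpolation nodes, and \eqref{eq:identity} is a weighted analogue of Fej\'er's sum-of-squares property of such nodes \cite{fejer}. Here the nodes must also give a positive quadrature rule for prescribed moments. Positive trigonometric rules are characterized in \cite{peherstorfer}, and randomized constructions of well-conditioned rules are studied in \cite{belik}. For a general convex body in dimension $m$, enclosing a neighborhood of an interior point can take $2m$ extreme points \cite{bkp}. For Toeplitz covariances with a fixed diagonal, Theorem~\ref{thm:universal} achieves this with the minimum number $m+1$ and a polynomial bound.

\section{Slow Convergence Below the Threshold}

We next show that the number of atoms in Theorem~\ref{thm:universal} is nearly the smallest possible, and find the exact number for sources in noise.

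\begin{theorem}
\label{thm:threshold}
Let $\bC$ follow the model \eqref{eq:sources}. There is an absolute constant $c$ for which the following holds.
\begin{enumerate}
\item[(a)] If $P\leq K<2P-1-r$ and $\sigma,d\leq H^{-c}$, then $\chi_K\geq H^{-c}\,\mathrm{SNR}$.
\item[(b)] If $K\geq2P-1-r$ and $\bS=\bC$, then $\chi_K$ stays bounded as $\sigma\to0$ with all other parameters fixed.
\end{enumerate}
\end{theorem}

\begin{proof}
We use Lemma~\ref{lem:sources} of Appendix~\ref{app:lemmas}. As in that lemma, $I_j$ is the set of atoms whose nearest source is $\nu_j$, and $x_k$ is the signed distance from that source to $\omega_k$.

(a) Fix any solution and any step sizes. We exhibit one polynomial with large $R$ and one with small $R$. Since $\|\Cml-\bC\|_{\bC}\leq2d$, the lemma gives
\[
\sum_ka_kx_k^2\lesssim\sigma^2,\qquad\sum_{k\in I_j}a_k\geq b_j/2 .
\]
It also provides $\tilde h_1\in\mathcal P$ with $\tilde h_1'(\nu_1)=1$, $\|\tilde h_1\|_\infty\lesssim1$ and $\dn{\tilde h_1}\lesssim\sigma$. As $\sum_ka_k|x_k|\lesssim\sigma$, we get $\sum_{k\in I_1}a_k\tilde h_1'(\omega_k)\geq b_1/4$. Since $K\leq2P$, this implies
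\begin{equation}
R(\tilde h_1)\gtrsim\eta_\omega/\sigma^2 .
\label{eq:stiff}
\end{equation}

Next, let $k_j\in I_j$ be an atom closest to $\nu_j$. The conditions
\[
p(\omega_k)=0\ \ (1\leq k\leq K),\qquad p'(\omega_{k_j})=0\ \ (1\leq j\leq r)
\]
are $K+r<2P-1$ linear equations, so some nonzero $p\in\mathcal P$ satisfies them. Let $k\in I_j$ with $x_k\neq x_{k_j}$. Then $p'$ vanishes at $\omega_{k_j}$ and, by Rolle's theorem, at a point between $\omega_{k_j}$ and $\omega_k$. Therefore
\[
|p'(\omega_k)|\leq\tfrac12\|p'''\|_\infty(x_k-x_{k_j})^2\leq2P^3\|p\|_\infty x_k^2 .
\]
This is also true if $x_k=x_{k_j}$. Summing and using \eqref{eq:dualnorm},
\[
\sum_ka_k|p'(\omega_k)|\lesssim\sigma^2\|p\|_\infty\lesssim\dn p .
\]
The amplitude terms of $R(p)$ vanish, so $R(p)\lesssim\eta_\omega$. Comparison with \eqref{eq:stiff} proves (a).

(b) Here constants may depend on everything except $\sigma$. Splitting atoms changes only the constants, so let $K=r+m$ with $m=2(P-r)-1$.

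The polynomials in $\mathcal P$ with double zeros at all sources are the products $G\tilde p$, where $G=\prod_j\sin^2((\omega-\nu_j)/2)$ and $\deg\tilde p\leq P-r-1$. The functional $\tilde p\mapsto\ip{G\tilde p}\bN$ is positive on nonzero non-negative polynomials, so it corresponds to a positive definite Toeplitz matrix of size $P-r$. Theorem~\ref{thm:universal} represents it by $m$ distinct nodes $y_k$ with positive weights. The weights depend continuously on the nodes, so we may move the nodes off the sources. Hence there are $w_k>0$ with $\ip p\bN=\sum_kw_kp(y_k)$ for all $p=G\tilde p$. Equivalently,
\[
\bN-\sum_{k=1}^mw_k\bV(y_k)\in\operatorname{span}\{\bV(\nu_j),\bV'(\nu_j):j\leq r\}.
\]

By (F2), the $2P-1$ matrices $\bV(y_k),\bV(\nu_j),\bV'(\nu_j)$ form a basis of $\mathcal V$. The inverse function theorem at $\sigma=0$ now gives a decomposition of $\bC$ with amplitudes $b_j+\mathcal O(\sigma^2)$ at frequencies $\nu_j+\mathcal O(\sigma^2)$, and amplitudes $\sigma^2w_k+\mathcal O(\sigma^4)$ at the $y_k$.

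Take $\eta_a=1$ and $\eta_\omega=\sigma^2$. By Taylor expansion and \eqref{eq:dualnorm}, the square root of the numerator in \eqref{eq:R} equals, up to constant factors and an error $\mathcal O(\sigma)\dn p$,
\[
\max_j|p(\nu_j)|+\sigma\max_j|p'(\nu_j)|+\sigma^2\max_k|p(y_k)| .
\]
These $2P-1$ values determine $p$, so by \eqref{eq:dualnorm} this expression is comparable to $\dn p$. Thus $R$ is bounded above and below for small $\sigma$.
\end{proof}

Taking $r=1$ shows that $\chi_K$ is unbounded over $\bC$ for all $P\leq K\leq2P-3$. Theorem~\ref{thm:universal} is therefore optimal to within one atom.

A large condition number does not by itself exclude fast trajectories. The next theorem shows that they are exceptional.

\begin{theorem}
\label{thm:slow}
For almost every $(\eta_a,\eta_\omega)\in(0,\infty)^2$ and almost every initialization in $\mathbb R^{2K}$ for which the iterates of \eqref{eq:gd} are defined,
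\[
\limsup_{t\to\infty}\|\hC^{(t)}-\Cml\|_{\bC}^{1/t}\geq\frac{\chi_K-1}{\chi_K+1}.
\]
In the setting of Theorem~\ref{thm:threshold}(a), the right side is at least $1-2H^c/\mathrm{SNR}$.
\end{theorem}

The proof is in Appendix~\ref{app:slow}. It also allows finitely many preliminary steps with other generic step sizes and with diagonal loading of $\bS$.

Theorem~\ref{thm:threshold}(a) uses the fact that all frequencies share one step size. One might hope to avoid overparameterization by scaling each atom separately, as in \cite{chizat,dacosta}. Define $\chi_K^{\mathrm{atom}}$ like $\chi_K$, but let $\bL$ be any positive definite block-diagonal matrix with one $2\times2$ block for each pair $(u_k,\omega_k)$. This covers a separate step size for every parameter and any smooth reparameterization of individual atoms. Pairs of close sources defeat all such choices.

\begin{theorem}
\label{thm:atomwise}
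Let $m=\lfloor P/2\rfloor-1$ and $P\leq K<3m$. Fix distinct $\nu_1,\ldots,\nu_m$, and let
\[
\bS=\bC=\frac1{2m}\sum_{j=1}^m\bigl[\bV(\nu_j-\delta)+\bV(\nu_j+\delta)\bigr]+\delta^3\bI .
\]
There is $c_0>0$, independent of $\delta$, such that $\chi_K^{\mathrm{atom}}\geq c_0/\delta=c_0\,\mathrm{SNR}^{1/3}$ for all small $\delta>0$.
\end{theorem}

The proof is in Appendix~\ref{app:atomwise}.

\section{Global Convergence of Overparameterized Gradient Descent}

Theorem~\ref{thm:universal} shows that well-conditioned solutions exist. We now show that, with enough atoms, GD converges quickly from the uniform grid. Algorithm~\ref{alg} uses the initialization of \cite{bw} and the update \eqref{eq:gd}. It adds a diagonal load to $\bS$ and removes it geometrically, as in homotopy methods \cite{xiao}. The frequency step is proportional to the current noise floor. The algorithm does not need the number of sources, and it never inserts or deletes an atom.

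\begin{algorithm}[ht]
\caption{GD with a Decreasing Diagonal Load}
\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} $\bS$, number of atoms $K$, integer $B$
\State $\omega_k^{(0)}=2\pi(k-1)/K$ and $a_k^{(0)}=\tr(\bS)/(PK)$
\State $\lambda=\lambda_{\min}(\bS)$ and $\lambda_0=B^{-6}$
\For{stage $i=0,1,2,\ldots$}
\State $\bS_i=\bS+(\lambda_i-\lambda)\bI$ and $\eta_a=1/B$
\State $\eta_\omega=0$ if $i=0$, and $\eta_\omega=\lambda_i/B$ otherwise
\If{$\lambda_i>\lambda$}
\State Take $KB^4$ steps \eqref{eq:gd} with $\bS_i$ in place of $\bS$
\State $\lambda_{i+1}=\max\{(1-B^{-1/4})\lambda_i,\lambda\}$
\Else
\State Last stage: repeat \eqref{eq:gd} for all remaining steps
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{thm:global}
There is an absolute constant $c$ with the following property. Let $\bC$ follow the model \eqref{eq:sources}, let $B\geq H^c$ and $K\geq B^7$, and suppose that $\sigma^2\leq B^{-7}$ and $d\leq1/B$. Then, for every $\epsilon\in(0,1)$, the iterates of Algorithm~\ref{alg} satisfy $\|\hC^{(t)}-\Cml\|_{\bC}\leq\epsilon$ whenever the total number of steps is
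\[
t\geq KB^5\log\frac1{\sigma\epsilon}.
\]
\end{theorem}

The condition on $d$ holds with probability at least $1-P^2B^2/M$. Neither $K$ nor $M$ has to grow with the SNR. For one source in white noise, a number of atoms polynomial in $P$ gives $\mathrm{poly}(P)\log(\mathrm{SNR}/\epsilon)$ iterations in total. For the same covariance and $K\leq2P-3$, Theorem~\ref{thm:slow} gives an asymptotic cost of at least $\mathrm{SNR}/\mathrm{poly}(P)$ iterations per digit. An iteration takes $\mathcal O(P^3+KP^2)$ operations, so the gap carries over to the operation count.

The motion of the frequencies is essential here, because a fixed grid cannot represent an off-grid source at high SNR \cite[Sec.~II-C]{bw}. The main difficulty in the proof is that the noise amplitudes must shrink by a factor of order SNR without collapsing relative to the noise floor. Appendix~\ref{app:global} controls them through a weighted average of the inverse amplitudes. This average can grow during a stage, but each reduction of the load removes more than the stage can add.

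\section{Discussion and Future Work}

Two different numbers of atoms govern the Carath\'eodory parameterization. By \cite{bw}, $P$ atoms suffice for a benign landscape. We have shown that about $2P$ atoms are necessary and sufficient for solutions at which GD has a rate independent of the covariance, and that the exact number for $r$ sources in noise is $2P-1-r$. The threshold concerns high SNR, and we do not claim that it predicts the iteration counts measured in \cite{bw} at moderate SNR.

Several questions remain. Theorem~\ref{thm:global} needs a large polynomial number of atoms and a loading schedule, and we do not know whether $\mathcal O(P)$ atoms suffice from the uniform grid. Theorem~\ref{thm:slow} does not cover momentum, or line searches that keep changing the step. We have also not decided whether $\chi_{2P-2}$ is bounded over all covariances. For preconditioners that act on each atom separately, the threshold lies between about $3P/2$ and $2P$.

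\appendices
\section{Auxiliary Lemmas}
\label{app:lemmas}

\begin{lemma}
\label{lem:nll}
We have $\|\Cml-\bC\|_{\bC}\leq2d$. For $\hC\in\mathcal T$, let $p$ be its gradient polynomial, $F=\mathrm{NLL}(\hC)-\mathrm{NLL}(\Cml)$ and $z=\|\hC-\Cml\|_{\bC}$. Let $\mathcal B=\{\hC:\|\hC-\bC\|_{\bC}\leq1/10\}$.
\begin{enumerate}
\item[(a)] On $\mathcal B$, the Hessian of the NLL lies between $\frac12\|\cdot\|_{\bC}^2$ and $2\|\cdot\|_{\bC}^2$. Hence $z^2/4\leq F\leq z^2$, $z/2\leq\dn p\leq2z$, and $F\leq\ip p{\hC-\Cml}$.
\item[(b)] Outside $\mathcal B$, $\ip p{\hC-\Cml}\geq1/250$ and $F\geq10^{-3}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $y=\|\hC-\bC\|_{\hC}$. Then $(1-y)\hC\preceq\bC\preceq(1+y)\hC$, so $\|\hC-\bC\|_{\bC}\leq y/(1-y)$ if $y<1$. For $\hC=\Cml$, this and (F3) give the first claim.

(a) The second derivative in the direction $\bG$ is $\tr(\bm X(2\bm Y-\bI)\bm X)$, where $\bm X=\hC^{-1/2}\bG\hC^{-1/2}$ and $\bm Y=\hC^{-1/2}\bS\hC^{-1/2}$ \cite{zur,bw}. On $\mathcal B$, the eigenvalues of $2\bm Y-\bI$ lie in $[0.8,1.25]$, and $\|\bm X\|_F/\|\bG\|_{\bC}$ lies in $[1/1.1,1/0.9]$. This bounds the Hessian. The other inequalities follow by integrating along the segment from $\Cml$ to $\hC$.

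(b) Outside $\mathcal B$ we have $y>1/11$, so $1+y<12y$. Thus $\|\bS-\bC\|_{\hC}\leq0.12y$ and $\|\Cml-\bC\|_{\hC}\leq0.24y$. The quantity $\ip p{\hC-\Cml}$ is the inner product of $\hC-\bS$ and $\hC-\Cml$ associated with $\|\cdot\|_{\hC}$. It is therefore at least $(1-0.12-0.24-0.03)y^2\geq1/250$. In particular, the NLL increases along rays from $\Cml$ after they leave $\mathcal B$. On the boundary of $\mathcal B$, part (a) gives $F\geq0.08^2/4$.
\end{proof}

\begin{lemma}
\label{lem:sources}
Let $\bC$ follow the model \eqref{eq:sources}.
\begin{enumerate}
\item[(a)] There are $h_j,\tilde h_j\in\mathcal P$ with $\|h_j\|_\infty,\|\tilde h_j\|_\infty\lesssim1$, $\dn{h_j}\lesssim1$ and $\dn{\tilde h_j}\lesssim\sigma$, such that $h_j(\nu_l)=\tilde h_j'(\nu_l)=\delta_{jl}$ and $h_j'(\nu_l)=\tilde h_j(\nu_l)=0$.
\item[(b)] For every $p\in\mathcal P$, with $\asymp$ denoting $\lesssim$ in both directions,
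\begin{equation}
\dn p\asymp\max_j|p(\nu_j)|+\sigma\max_j|p'(\nu_j)|+\sigma^2\|p\|_\infty .
\label{eq:dualnorm}
\end{equation}
\item[(c)] Let $\hC$ be as in \eqref{eq:model}, with $\rho=\|\hC-\bC\|_{\bC}\leq1$. Partition the atoms into sets $I_j$ by nearest source, and write $\omega_k=\nu_j+x_k$ modulo $2\pi$, with $|x_k|\leq\pi$, for $k\in I_j$. Then $\sum_ka_kx_k^2\lesssim\sigma^2$, and
\[
\Bigl|\sum_{k\in I_j}a_k-b_j\Bigr|\lesssim\rho+\sigma^2,\quad
\Bigl|\sum_{k\in I_j}a_kx_k\Bigr|\lesssim\sigma\rho+\sigma^2 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Note that $|\ip p\bN|\leq H\|p\|_\infty$ by (F1).

(a) The Vandermonde assumption gives $f_j(\omega)=\sum_{m=0}^{P-2}c_me^{im\omega}$ with $f_j(\nu_l)=\delta_{jl}$ and $\|\bm c\|\leq H$. Put $\phi_j=|f_j|^2$ and
\[
\tilde h_j=\phi_j\sin(\omega-\nu_j),\qquad h_j=\phi_j-\phi_j'(\nu_j)\tilde h_j .
\]
These polynomials have the stated values, derivatives and uniform bounds. Moreover,
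\[
|\tilde h_j|\leq\sigma\phi_j+\sigma^{-1}\phi_j\sin^2((\omega-\nu_j)/2),
\]
and the last term lies in $\mathcal P$ and vanishes at all sources. Now \eqref{eq:dom} gives $\dn{\tilde h_j}\lesssim\sigma$ and $\dn{\phi_j}\lesssim1$.

(b) Since $\bC\succeq b_j\bV(\nu_j)$ and $\bC\succeq\sigma^2\bI$, we have $\|\bV(\nu_j)\|_{\bC}\lesssim1$, $\|\bV'(\nu_j)\|_{\bC}\lesssim\sigma^{-1}$ and $\|\bV(\omega)\|_{\bC}\lesssim\sigma^{-2}$. Pairing $p$ with these matrices proves the lower bound on $\dn p$.

For the upper bound, write $\bv(\omega)=\sum_jc_j\bv(\nu_j)+\bm y$ with $\bm y$ orthogonal to all $\bv(\nu_j)$, and set $q(\omega)=\|\bm y\|^2$. Then $q\in\mathcal P$ vanishes at the sources, so $\ip q\bC\lesssim\sigma^2$. Let $x$ be the distance from $\omega$ to the nearest source. Subtracting $e^{i\omega}$ times the first $P-1$ entries of $\bv(\omega)$ from its last $P-1$ entries gives
\[
\Bigl(\sum_j|c_j|^2|e^{i\nu_j}-e^{i\omega}|^2\Bigr)^{1/2}\leq2H\|\bm y\|,
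\]
so $x\|\bm c\|\lesssim\|\bm y\|$. The first entry gives $1\leq\sqrt r\|\bm c\|+\|\bm y\|$. Together these show that
\begin{equation}
x^2\lesssim q(\omega).
\label{eq:music}
\end{equation}
The remainder $\tilde p=p-\sum_j[p(\nu_j)h_j+p'(\nu_j)\tilde h_j]$ has double zeros at the sources, so $|\tilde p|\lesssim\|p\|_\infty x^2\lesssim\|p\|_\infty q$. By \eqref{eq:dom}, $\dn{\tilde p}\lesssim\sigma^2\|p\|_\infty$, and (a) completes the bound.

(c) By \eqref{eq:music} and $\hC\preceq2\bC$, we have $\sum_ka_kx_k^2\lesssim\ip q\hC\lesssim\sigma^2$. Taylor expansion at the sources then shows that, up to errors $\lesssim\sigma^2$,
\[
\ip{h_j}{\hC-\bC}=\sum_{k\in I_j}a_k-b_j,\quad\ip{\tilde h_j}{\hC-\bC}=\sum_{k\in I_j}a_kx_k .
\]
By (a), the left sides have absolute values $\lesssim\rho$ and $\lesssim\sigma\rho$.
\end{proof}

\begin{lemma}
\label{lem:grid}
Let $\bm A\succeq0$ be Toeplitz with $A_{11}\leq\alpha$, where $\alpha>0$. Let $\gamma>0$, $m=\lceil2P^2\alpha/\gamma\rceil$ and $K\geq m+2P$. Then, on the uniform grid,
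\[
\bm A+\gamma\bI=\frac1K\sum_{k=1}^Kw_k\bV(\omega_k^{(0)}),\qquad\frac\gamma2\leq w_k\leq m\alpha+2\gamma .
\]
\end{lemma}

\begin{proof}
By (F1), $\bm A=\int\bV\,d\mu$ for a positive measure of mass at most $\alpha$. Its Fej\'er mean $f$ of order $m$ satisfies $0\leq f\leq m\alpha$, and the $l$-th Fourier coefficients of $f$ and $\mu$ differ by at most $\alpha|l|/m$. We restore the coefficients with $|l|<P$ by adding a polynomial $f_1\in\mathcal P$ with $|f_1|\leq\alpha P^2/m\leq\gamma/2$. The density $w=\gamma+f+f_1$ then represents $\bm A+\gamma\bI$. The entries of $w\bV$ have degree less than $K$, so their averages on the grid and on the circle agree. Take $w_k=w(\omega_k^{(0)})$.
\end{proof}

\section{Proof of Theorem~\ref{thm:slow}}
\label{app:slow}

We combine the Lyapunov--Perron argument for stable manifolds with the null-set argument of \cite{lee}. Write $\bm z=\hC-\Cml$ and $\mu_0=(\chi_K-1)/(\chi_K+1)$. Fix $\mu_1\in(0,\mu_0)$, and call a trajectory \emph{fast} if $\|\bm z_t\|=\mathcal O(\mu_1^t)$. It suffices to show that the starting points of fast trajectories form a null set. Along a fast trajectory the amplitudes are bounded and $\|\nabla\mathcal L\|=\mathcal O(\|\bm z_t\|)$. The steps are thus summable, and the parameters converge to a solution.

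\emph{Step 1: fast trajectories near a solution.}
By (F2), we can complete $\bm z$ to smooth coordinates $(\bm y,\bm z)$ centered at a given solution. In these coordinates \eqref{eq:gd} reads
\[
\bm y^+=\bm y+\bm f_1(\bm y,\bm z),\qquad\bm z^+=\bm A\bm z+\bm f_2(\bm y,\bm z),
\]
where $\bm A=\bI-\bJ\bL\bJ^\top\bm W$. Both $\bm f_1$ and $\bm f_2$ vanish for $\bm z=\bm0$, and the derivative of $\bm f_2$ vanishes at the origin. The matrix $\bm A$ is diagonalizable and, since $\chi(\bth,\bL)\geq\chi_K$, has an eigenvalue of modulus at least $\mu_0$. Choose $\mu\in(\mu_1,\mu_0)$ that is not the modulus of an eigenvalue. Split $\bm z=\bm z^<+\bm z^>$ according to the eigenvalues of modulus below and above $\mu$.

Let $U$ be the neighborhood $\|\bm y\|,\|\bm z\|<\varepsilon$. Let $Z$ be the Borel set of points whose trajectory stays in $U$ and satisfies $\|\bm z_t\|\leq\varepsilon\mu^t$ for all $t$. Consider two such trajectories with the same $\bm y_0$ and $\bm z_0^<$, and put
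\[
Y=\sup_t\|\bm y_t-\bm y_t'\|,\qquad X=\sup_t\mu^{-t}\|\bm z_t-\bm z_t'\| .
\]
With constants independent of small $\varepsilon$, the values of $\bm f_1$ at time $t$ differ by $\mathcal O((X+\varepsilon Y)\mu^t)$, and those of $\bm f_2$ by $\mathcal O(\varepsilon(X+Y)\mu^t)$. We sum the recursions for $\bm y$ and $\bm z^<$ forward from time zero, and the recursion for $\bm z^>$ backward from infinity. This gives $Y=\mathcal O(X+\varepsilon Y)$ and $X=\mathcal O(\varepsilon(X+Y))$. For small $\varepsilon$ we conclude that $X=Y=0$. A point of $Z$ is therefore determined by $(\bm y,\bm z^<)$. The component $\bm z^>$ has positive dimension, so $Z$ is null by Fubini's theorem.

\emph{Step 2: arbitrary starting points.}
Countably many of the neighborhoods $U$ cover all solutions, and every fast trajectory eventually enters one of the corresponding sets $Z$. For fixed $\bth$, the determinant $\det(\bI-\bL\nabla^2\mathcal L(\bth))$ is a polynomial in the step sizes that equals $1$ at zero. By Fubini's theorem, for almost all step sizes it is nonzero for almost all $\bth$. The GD map is then a local diffeomorphism outside a null set, so preimages of null sets are null. Applying this repeatedly to the sets $Z$ proves the theorem. The same reasoning applies to any finite sequence of preliminary steps. \hfill$\square$

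\section{Proof of Theorem~\ref{thm:atomwise}}
\label{app:atomwise}

Constants in this proof depend only on $P$ and the $\nu_j$. Fix a solution and assign each atom to its nearest center $\nu_j$. Since $K<3m$, some center, say $\nu_1$, receives at most two atoms. We call these the \emph{near} atoms and the others the \emph{far} atoms. The hypotheses force $m\geq3$. With $\varphi=(\omega-\nu_1)/2$, define
\[
p_l(\omega)=\sin^l\!\varphi\,\cos^{4-l}\!\varphi\,\prod_{j=2}^m\sin^4\frac{\omega-\nu_j}2,\qquad l=0,\ldots,4 .
\]
These polynomials have degree at most $2m\leq P-2$, and $p_l=p_0\tan^l\varphi$. Direct evaluation shows that the numbers $\ip{p_l}\bC$, for $l=0,\ldots,4$, are respectively
\begin{equation}
\Theta(1),\quad\mathcal O(\delta^2),\quad\Theta(\delta^2),\quad\mathcal O(\delta^3),\quad\mathcal O(\delta^3).
\label{eq:moments}
\end{equation}

\emph{Step 1: the near atoms lie within $\mathcal O(\delta)$ of $\nu_1$.}
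At a far atom $|\sin\varphi|$ is bounded below, so $|p_l|=\mathcal O(p_4)$. The far atoms thus contribute $\mathcal O(\delta^3)$ to each $\ip{p_l}\bC$. Let $t_k$ be the value of $\tan\varphi$ at a near atom, and let $M_l=\sum_{\mathrm{near}}a_kp_0(\omega_k)t_k^l$. These moments also obey \eqref{eq:moments}. In particular $M_0M_2-M_1^2=\Theta(\delta^2)$, so there are exactly two near atoms, with values $t_1\neq t_2$. For two atoms,
\begin{align*}
t_1+t_2&=\frac{M_0M_3-M_1M_2}{M_0M_2-M_1^2}=\mathcal O(\delta),\\
t_1t_2&=\frac{M_1M_3-M_2^2}{M_0M_2-M_1^2}=\mathcal O(\delta^2).
\end{align*}
Hence $t_1,t_2=\mathcal O(\delta)$.

\emph{Step 2: every atom is insensitive to $p_3$.}
We claim that for each atom there is $\tilde p_k\in\mathcal P$ with $\dn{\tilde p_k}=\mathcal O(\delta^3)$ that has the same value and derivative as $p_3$ at $\omega_k$.

For a near atom, take $\tilde p_k=3t_k^2p_1-2t_k^3p_0$. Since $|p_1|\leq\delta p_0+p_2/\delta$, \eqref{eq:dom} gives $\dn{p_1}=\mathcal O(\delta)$ and $\dn{p_0}=\mathcal O(1)$, and the claim follows from Step~1. For a far atom, take $\tilde p_k=p_4f$, where $f$ is a trigonometric polynomial of degree one, with bounded coefficients, that matches the value and derivative of $\cot\varphi$ at $\omega_k$. Then $|\tilde p_k|=\mathcal O(p_4)$, and \eqref{eq:dom} applies again.

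For block-diagonal $\bL$, the numerator $p^\top\bJ\bL\bJ^\top p$ of $R(p)$ is a sum of $K$ non-negative terms, and the $k$-th term depends only on $p(\omega_k)$ and $p'(\omega_k)$. For $p=p_3$, this term is at most $(\dn{\tilde p_k})^2\max R$. Therefore
\begin{equation}
R(p_3)\,(\dn{p_3})^2=\mathcal O(\delta^6)\max R .
\label{eq:blind}
\end{equation}

\emph{Step 3: $p_3$ has a larger norm.}
Let $\omega=\nu_1+\sqrt\delta$. Linear extrapolation writes $\bv(\omega)$ as a combination of $\bv(\nu_1\pm\delta)$ with coefficients $\mathcal O(\delta^{-1/2})$, plus a remainder of norm $\mathcal O(\delta)$. Since $\bC\succeq\bV(\nu_1\pm\delta)/(2m)$ and $\bC\succeq\delta^3\bI$, we obtain $\|\bV(\omega)\|_{\bC}=\|\bC^{-1/2}\bv(\omega)\|^2=\mathcal O(1/\delta)$. As $p_3(\omega)=\Theta(\delta^{3/2})$, the norm $\dn{p_3}$ is at least a constant times $\delta^{5/2}$. Now \eqref{eq:blind} gives $\min R=\mathcal O(\delta)\max R$. \hfill$\square$

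\section{Proof of Theorem~\ref{thm:global}}
\label{app:global}

Put $\eta=1/B$ and $\beta=B^{1/8}$. The factors hidden in $\lesssim$ do not depend on $B$. By taking $c$ large, we may assume that each of them is smaller than any fixed positive power of $B$.

In stage $i$, let $\ell_i=\lambda_i-\lambda$, $\gamma_i=\sigma^2+\ell_i$ and $\bC_i=\bC+\ell_i\bI$. Since $r<P$, we have $\sigma^2/2\leq\lambda\leq2H\sigma^2<\lambda_0$, and so
\[
\gamma_i/2\leq\lambda_i\leq2H\gamma_i,\qquad\gamma_i\leq2B^{-6}.
\]
The matrix $\bC_i$ follows the model \eqref{eq:sources} with noise power $\gamma_i$ and the same $H$, and $\|\bS_i-\bC_i\|_{\bC_i}\leq d$. Within a stage we apply Lemmas~\ref{lem:nll} and~\ref{lem:sources} to the pair $(\bC_i,\bS_i)$. We write $\gamma=\gamma_i$, $\bC_*$ for the minimizer of the stage, $F$ for the NLL gap to $\bC_*$, and $p$ for the gradient polynomial.

In the coordinates $(\bm u,\bm\omega/\sqrt{\lambda_i})$, a step equals $-\eta\bg$, where $\bg$ is the gradient. In stage $0$, only the coordinates $\bm u$ are present.

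\emph{Step 1: each step decreases the objective.}
We claim that in stage $0$, and in any later stage while $F_t\leq\beta^{-2}$,
\begin{equation}
\eta\|\bg_t\|\leq1,\qquad F_{t+1}\leq F_t-\tfrac\eta2\|\bg_t\|^2 .
\label{eq:descent}
\end{equation}
Write $\hC=\bm Z\bm Z^{\Hr}$, where $\bm Z$ has the columns $\sqrt{a_k}\bv(\omega_k)$, and let $\bm D=\operatorname{diag}(0,\ldots,P-1)$. By \eqref{eq:softplus}, the first two derivatives of $\bm Z$ in a unit direction are sums of terms $\lambda_i^{j/2}\bm D^j\bm Z\bm E_j$, for $j=0,1,2$, with diagonal matrices $\bm E_j$ of bounded spectral norm. Only $j=0$ occurs in stage $0$. We always have $\|\hC^{-1/2}\bm Z\|_2=1$. On the ball $\mathcal B$ of Lemma~\ref{lem:nll} we have $\hC\succeq\gamma\bI/2$ and $\sum_ka_k\leq3$, so also $\lambda_i^{j/2}\|\hC^{-1/2}\bm D^j\bm Z\|_2\lesssim1$. Thus, everywhere in stage $0$ and on $\mathcal B$ in later stages, the first two directional derivatives of $\hC$ satisfy $\|\cdot\|_{\hC}\lesssim1$. The gradient and Hessian of $\mathcal L$ then have norms $\lesssim1+\tr(\hC^{-1}\bS_i)$.

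If $i\geq1$ and $F\leq\beta^{-2}$, Lemma~\ref{lem:nll} gives $\|\hC-\bC_i\|_{\bC_i}\leq4/\beta$. The step has length $\lesssim\eta$, so it stays in $\mathcal B$, where the Hessian has norm $\lesssim1$. This proves \eqref{eq:descent}.

In stage $0$, the initial NLL is $\lesssim1$. Applying $y-\log y\geq y/2$ to the eigenvalues of $\hC^{-1}\bS_0$ gives
\[
\mathrm{NLL}(\hC)\geq\tfrac12\tr(\hC^{-1}\bS_0)+P\log\lambda_0 .
\]
On the initial sublevel set, both $F$ and this trace are therefore $\lesssim\log B$, and $\eta\|\bg\|\leq1$. Such a step changes each amplitude by a factor of at most $e$. The Hessian along the step thus has norm $\lesssim\log B$, and \eqref{eq:descent} follows by induction.

\emph{Step 2: the stage with fixed frequencies.}
We view this stage as approximate mirror descent, an idea used in \cite{chizat,amid}. Since $\bC_*\succeq\gamma\bI/2$ and $K\geq B^7$, Lemma~\ref{lem:grid} gives $\bC_*=\sum_ka_k^*\bV(\omega_k^{(0)})$ with $a_k^*=s(u_k^*)\geq\gamma/(4K)$ and $\sum_ka_k^*\leq3$. Define
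\[
D_k(u)=\int_{u_k^*}^u\frac{s(y)-a_k^*}{s'(y)}\,dy\geq0,\qquad\mathcal D=\sum_kD_k(u_k).
\]
For $y\leq\log(a_k^*/2)$ we have $s(y)\leq a_k^*/2$ and $1/s'(y)\geq e^{-y}$. Integrating over this range shows that, for every $u$,
\begin{equation}
a_k^*e^{-u}\leq2+2D_k(u).
\label{eq:coercive}
\end{equation}

Initially $a_k\in[1/(2K),2/K]$, so $e^{-u_k}\leq2K$. If $u_k\leq u_k^*$, then $D_k\leq a_k^*(u_k^*-u_k+e^{-u_k})=\mathcal O(Ka_k^*)$. Otherwise $D_k\leq3(u_k-u_k^*)=\mathcal O(\log B)$. Hence $\mathcal D_0\lesssim K\log B$.

We have $D_k''(u)=1+(a_k^*-s(u))e^{-u}$. Taylor's theorem, \eqref{eq:coercive} and $\eta\|\bg_t\|\leq1$ therefore give
\[
\mathcal D_{t+1}\leq\mathcal D_t-\eta\ip{p_t}{\hC^{(t)}-\bC_*}+4(1+\mathcal D_t)\eta^2\|\bg_t\|^2 .
\]
The pairing is non-negative by Lemma~\ref{lem:nll}, and $\sum_t\eta^2\|\bg_t\|^2\lesssim(\log B)/B$ by \eqref{eq:descent}. It follows that
\[
\mathcal D_t\lesssim K\log B,\qquad\eta\sum_t\ip{p_t}{\hC^{(t)}-\bC_*}\lesssim K\log B .
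\]
Among the $KB^4$ steps, one has a pairing of at most $B^{-2}$. By Lemma~\ref{lem:nll}, it has $F\leq B^{-2}$. Using \eqref{eq:descent} and \eqref{eq:coercive}, at the end of the stage
\begin{equation}
F\leq B^{-2},\qquad\frac{\gamma}{K^2}\sum_ke^{-u_k}\lesssim\log B .
\label{eq:stage0}
\end{equation}

\emph{Step 3: two gradient inequalities.}
By Lemma~\ref{lem:grid}, $\bN=K^{-1}\sum_kw_k\bV(\omega_k^{(0)})$ with $1/2\leq w_k\lesssim1$. In stage $i$, put $n_k=\sigma^2w_k+\ell_i$. Then $\gamma/2\leq n_k\lesssim\gamma$ and
\begin{equation}
\bC_i=\sum_jb_j\bV(\nu_j)+\frac1K\sum_kn_k\bV(\omega_k^{(0)}).
\label{eq:gridnoise}
\end{equation}
With $\psi(u)=e^{-u}-u+4$, define
\[
\Phi=\frac1{K^2}\sum_kn_k\psi(u_k),\qquad\Delta=\frac1K\sum_k|\omega_k-\omega_k^{(0)}| .
\]
Note that $\psi'=-1/s'$. When $s(u)\leq3$, we also have $1/s\leq1+e^{-u}\leq\psi\leq2e^{-u}+4$.

We call an iterate of a stage $i\geq1$ \emph{regular} if
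\[
F\leq\beta^{-2},\qquad\Phi\leq B,\qquad\Delta\leq1/B .
\]
Let $\xi=\|p\|_{\bC_i}^*$ and
\[
G=\sum_ka_k\bigl(|p(\omega_k)|+\sqrt\gamma\,|p'(\omega_k)|\bigr)\lesssim\sqrt K\,\|\bg\| .
\]
We claim that every regular iterate satisfies
\begin{equation}
\sqrt F\lesssim\xi\lesssim BG,\qquad\max_j|p(\nu_j)|\lesssim\beta G+F/\beta .
\label{eq:key}
\end{equation}

By Lemma~\ref{lem:nll}, $\sqrt F/2\leq\xi\leq4\sqrt F\leq4/\beta$, and $\rho=\|\hC-\bC_i\|_{\bC_i}$ is at most $2\xi+2/B$. By \eqref{eq:dualnorm}, $\gamma\|p\|_\infty\lesssim\xi$. Multiply the expansion
\[
p'(\omega_k)=p'(\nu_j)+x_kp''(\nu_j)+\mathcal O(x_k^2\|p'''\|_\infty)
\]
by $\sqrt\gamma\,a_k$ and sum over $I_j$. Lemma~\ref{lem:sources}(c) gives $\sum_{k\in I_j}a_k\geq b_j/2$ and
\begin{equation}
\sqrt\gamma\,|p'(\nu_j)|\lesssim G+(\rho+\sqrt\gamma)\xi\lesssim G+\xi^2+\xi/B .
\label{eq:slope}
\end{equation}

Next let $I_j'=\{k\in I_j:|x_k|\leq\beta\sqrt\gamma\}$. Since $\sum_ka_kx_k^2\lesssim\gamma$, the atoms of $I_j\setminus I_j'$ satisfy $\sum a_k\lesssim\beta^{-2}$ and $\sum a_k|x_k|\lesssim\sqrt\gamma/\beta$. Hence
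\[
\sum_{k\in I_j'}a_k\geq b_j/4,\qquad\Bigl|\sum_{k\in I_j'}a_kx_k\Bigr|\lesssim\sqrt\gamma/\beta .
\]
The trapezoidal rule states that
\[
p(\nu_j)=p(\omega_k)-\frac{x_k}2\bigl(p'(\omega_k)+p'(\nu_j)\bigr)+\mathcal O(|x_k|^3\|p'''\|_\infty).
\]
Multiplying by $a_k$, summing over $I_j'$ and using \eqref{eq:slope}, we get
\begin{equation}
\begin{aligned}
|p(\nu_j)|&\lesssim\beta G+\sqrt\gamma\,|p'(\nu_j)|/\beta+\beta\sqrt\gamma\,\xi\\
&\lesssim\beta G+\xi^2/\beta+\xi/B .
\end{aligned}
\label{eq:value}
\end{equation}

It remains to bound $\|p\|_\infty$. The average of $p^2$ over the uniform grid equals its average over the circle, which is at least $\|p\|_\infty^2/(2P)$. Moving the grid points to the current frequencies changes this average by at most $2P\Delta\|p\|_\infty^2$. Therefore
\[
\frac1K\sum_k\Bigl(\frac{|p(\omega_k)|}{\|p\|_\infty}\Bigr)^{1/2}\geq\frac1K\sum_k\frac{p(\omega_k)^2}{\|p\|_\infty^2}\geq\frac1{4P}
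\]
when $p\neq0$. By the Cauchy--Schwarz inequality,
\begin{equation}
\gamma\|p\|_\infty\lesssim\Bigl(\frac\gamma{K^2}\sum_k\frac1{a_k}\Bigr)\sum_ka_k|p(\omega_k)|\leq2\Phi G\leq2BG .
\label{eq:sup}
\end{equation}
Substituting \eqref{eq:slope}--\eqref{eq:sup} into \eqref{eq:dualnorm} gives $\xi\lesssim BG+\xi^2+\xi/B$. Since $\xi\leq4/\beta$, the last two terms can be absorbed into the left side. This proves the first part of \eqref{eq:key}, and \eqref{eq:value} then gives the second.

\emph{Step 4: progress during one stage.}
Consider steps taken from regular iterates. We may assume $F_t>0$, since otherwise the iterate does not move. By \eqref{eq:descent} and \eqref{eq:key},
\begin{equation}
F_t-F_{t+1}\gtrsim\frac\eta KG_t^2\gtrsim\frac{F_t}{KB^3}.
\label{eq:rate}
\end{equation}
We will use the elementary bound $\sum_t(F_t-F_{t+1})F_t^{-\alpha}\leq F_0^{1-\alpha}/(1-\alpha)$ for $0<\alpha<1$, where $F_0\leq\beta^{-2}$ is the gap at the start of the stage.

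By \eqref{eq:key} and \eqref{eq:rate},
\[
\Delta_{t+1}-\Delta_t\lesssim\sqrt{\lambda_i}\,\frac\eta KG_t\lesssim\sqrt{\lambda_i}\,B\,\frac{F_t-F_{t+1}}{\sqrt{F_t}} .
\]
Hence the increase of $\Delta$ at any time during the stage is
\begin{equation}
\lesssim B\sqrt{\lambda_i}.
\label{eq:move}
\end{equation}

We now turn to $\Phi$. Since $\psi'=-1/s'$, $\psi''=e^{-u}$ and $\eta\Phi_t\leq1$, Taylor's theorem gives
\[
\Phi_{t+1}-\Phi_t\leq\frac\eta K\cdot\frac1K\sum_kn_kp(\omega_k)+2\eta\|\bg_t\|^2 .
\]
By \eqref{eq:descent}, the last terms sum to at most $4F_0\leq1$. Replacing $\omega_k$ by $\omega_k^{(0)}$ changes the average $K^{-1}\sum_kn_kp(\omega_k)$ by an amount $\lesssim\gamma\|p\|_\infty\Delta\lesssim G$. By \eqref{eq:gridnoise}, the resulting average equals
\[
\ip p\hC-\ip p{\hC-\bC_*}-\ip p{\bC_*-\bC_i}-\sum_jb_jp(\nu_j).
\]
Here $\ip p\hC\leq G$, $\ip p{\hC-\bC_*}\geq F$ and $|\ip p{\bC_*-\bC_i}|\leq2d\xi\lesssim G$. The sum is bounded by \eqref{eq:key}. Thus, for some $A\lesssim1$,
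\begin{equation}
\frac1K\sum_kn_kp(\omega_k)\leq A\beta G-F/2 .
\label{eq:drift}
\end{equation}
The right side is positive only if $F\lesssim\beta G$. Together with $\sqrt F\lesssim BG$, this implies $F^{3/4}\lesssim\sqrt{\beta B}\,G$. At such a step, \eqref{eq:rate} gives
\[
\frac\eta KA\beta G_t\lesssim\beta^{3/2}\sqrt B\,(F_t-F_{t+1})F_t^{-3/4}.
\]
Summing, the increase of $\Phi$ at any time during the stage is
\begin{equation}
\lesssim\beta^{3/2}\sqrt B\,F_0^{1/4}+1\lesssim B^{5/8}.
\label{eq:growth}
\end{equation}
The bounds \eqref{eq:move} and \eqref{eq:growth} do not depend on the length of the stage.

\emph{Step 5: all later iterates are regular.}
We argue by induction over the steps. The bounds of Step~4 on an iterate use only the regularity of the preceding iterates.

First consider $F$. By \eqref{eq:stage0} and \eqref{eq:rate}, every stage before the last ends with $F\leq B^{-2}$, and hence with $\|\hC-\bC_i\|_{\bC_i}\leq4/B$. The change of load satisfies $\|\bC_i-\bC_{i+1}\|_{\bC_{i+1}}\lesssim B^{-1/4}=\beta^{-2}$. By Lemma~\ref{lem:nll}, the next stage starts with $F\lesssim\beta^{-4}$. Thus $F\leq\beta^{-2}$, and \eqref{eq:descent} preserves this bound.

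Next, the $\lambda_i$ decrease geometrically, so \eqref{eq:move} gives
\[
\Delta\lesssim B\sum_i\sqrt{\lambda_i}\lesssim B\cdot B^{1/4}\cdot B^{-3},
\]
and therefore $\Delta\leq1/B$.

Finally consider $\Phi$. By \eqref{eq:stage0}, $\Phi\leq B/4$ at the end of stage $0$. A change of load never increases $\Phi$. Every change except possibly the last lowers each $n_k$ by $B^{-1/4}\lambda_i\gtrsim B^{-1/4}n_k$. If $\Phi\geq B/4$, it therefore lowers $\Phi$ by an amount $\gtrsim B^{3/4}$, which exceeds the increase \eqref{eq:growth}. So every stage before the last starts with $\Phi\leq B/4$, the last starts with $\Phi\leq B/2$, and $\Phi\leq B$ throughout. This completes the induction.

At most $2+B^{1/4}\log(1/\sigma^2)$ stages precede the last one, and each has $KB^4$ steps. In the last stage $\bS_i=\bS$, $\bC_i=\bC$ and $\bC_*=\Cml$. By \eqref{eq:rate} and Lemma~\ref{lem:nll}, the error $\|\hC-\Cml\|_{\bC}\leq2\sqrt F$ is at most $\epsilon$ after $KB^4\log(1/\epsilon)$ further steps, and remains so. The total is at most $KB^5\log(1/(\sigma\epsilon))$. \hfill$\square$

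\end{document}
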